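# Minimax Recovery of the Nonlinearity in a Hammerstein System With Switching Autoregressive Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonparametric estimation of the static characteristic is studied for a Hammerstein system whose AR($p$) coefficients jump at unknown instants, at least $L$ samples apart, within a set that is stable under switching. The input gain is fixed, and the input is i.i.d. with a density bounded above and below. The characteristic has smoothness $s\ge1$ and crosses zero at the origin with nonzero slope. The minimax error is found up to constant factors for every sample size $N$, uniformly over bounded noise levels and jump sizes. If $L\ge p+1$, it has the same order as for a known time-invariant block. For noise-free data and a fixed positive jump size it is of order $N^{-s}$, $N^{-s/(s+1)}$, $(N\log N)^{-s/(2s+1)}$ and $N^{-s/(2s+1)}$ for $L\ge p+1$, $L=p$, $L=p-1$ and $L\le p-2$, respectively. The bound is attained with an inverse filter refitted at every instant. The method uses $L$ and bounds on the noise and the jumps, but not the switching instants.**

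***Index Terms*—Hammerstein system, inverse filtering, minimax rate, nonparametric identification, time-varying system.**

## I. Introduction

This paper concerns the recovery of the static characteristic of a Hammerstein system whose linear block stays the same for only a few samples. Standard *nonparametric* estimates [2], [3] regress the output on the current input, so that all earlier inputs act as a disturbance. This "system noise" is often much larger than the measurement noise. Mzyk [1] proposed to remove it by fitting an AR($p$) model and passing the output through its inverse. The variance then drops, while the guaranteed rate stays the classical one. Related transformations are studied in [4] and [5]. All these methods learn one filter from the whole record.

The idea of [1] raises a basic question: *how short can the sequence be on which the dynamics has to be learned?* To make it precise, we let the AR coefficients change every $L$ samples. The number of unknown coefficients is then proportional to the number of data. This differs from parametric tracking [6] and from switching among finitely many recurring modes [7].

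The closest earlier work is on *short panels* with $p$ unit-specific coefficients. Chamberlain [8] treated the regular case of more than $p$ observations per unit. Graham and Powell [9] showed that, with exactly $p$ observations, common parameters can be identified from units with singular design (see also [10], [11]). The idea of using nearly singular designs is taken from them. In that literature the coefficients are correlated with the regressors, the noise level is fixed, and singular designs lead to slower rates. Here they lead to faster ones.

Under assumptions (A1)–(A3) below, we determine the minimax error for all $L$, $p$ and $N$. It turns out that $p+1$ samples per segment suffice to remove the system noise up to a constant factor, even if the segments are unknown, and that $p$ samples do not. Let $\sigma$ be a small noise level, and let the jumps be of order one. For $L\ge p+1$, $L=p$, $L=p-1$ and $L\le p-2$, a long record behaves like a static regression sample with noise variance of order
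$$\sigma^2,\qquad \sigma,\qquad 1/\log(1/\sigma),\qquad 1,$$
respectively. The upper bound (Theorem 1) is attained by an explicit algorithm. The lower bound (Theorem 2) holds for all estimates, even when the switching instants are known.

## II. Statement of the Problem

### A. Hammerstein System

The system is
$$w_k=\mu(u_k),\qquad v_k=\sum_{i=1}^p a_{k,i}v_{k-i}+w_k,\qquad y_k=v_k+z_k, \tag{1}$$
with $v_k=0$ for $k\le0$. The coefficient of $w_k$ is one at all times. We write $a_k=(a_{k,1},\dots,a_{k,p})^T$, and $|\cdot|$ is the Euclidean norm.

*Assumptions*

**(A1)** Let $s\ge1$, $m=\lceil s\rceil-1$ and $0<\kappa<\min(1,l)$. On $[-1,1]$ the characteristic $\mu$ is Lipschitz with constant $l$, and $|\mu^{(m)}(u)-\mu^{(m)}(x)|\le l|u-x|^{s-m}$. Moreover $\mu(0)=0$, and $|\mu(u)-\mu(x)|\ge\kappa|u-x|$ for $u,x\in U=[-\kappa,\kappa]$.

**(A2)** The sequence $\{a_k\}$ is deterministic and lies in a compact set $\mathcal A\subset R^p$ with nonempty interior. The set is stable under switching: there are $C_0$ and $\rho<1$ such that, for every sequence in $\mathcal A$,
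$$v_k=\sum_{i=0}^{k-1}\gamma_{k,i}w_{k-i},\qquad|\gamma_{k,i}|\le C_0\rho^i.$$
The instants at which $a_k\ne a_{k-1}$ are at least $L\ge1$ apart. The jumps satisfy $|a_k-a_{k-1}|\le\delta$, where $0\le\delta\le\operatorname{diam}\mathcal A$.

**(A3)** The inputs are i.i.d. on $[-1,1]$, with a density $f$ such that $f_0\le f\le f_1$, where $0<f_0\le1/2\le f_1$. The $z_k$ are independent of each other and of the input, and $P(|z_k|\le\sigma)\ge1/2$, where $0\le\sigma\le1$.

The aim is to estimate $\mu$ from $\{(u_k,y_k)\}_{k=1}^N$. The set $\mathcal A$ and the constants above, including $p,L,\delta,\sigma$, are known. The vectors $a_k$, the switching instants, the density $f$ and the noise laws are unknown.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $p,s,l,\kappa,\mathcal A,f_0,f_1$. They never depend on $N,\sigma,\delta$ or $L$.

*Remark 1:* One may take $\mathcal A=\{a:\|a\|_1\le0.8\}$, or a small ball around any stable AR vector. The case $\delta=0$ is a time-invariant block, and $L=1$ with small $\delta$ is slow drift. The noise need not be centered or have any moments. The characteristic simulated in [1] satisfies (A1) with $s=1$ after the input is rescaled.

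### B. Effective Noise Variance

Put $q=\max(0,p+1-L)$. Let $\zeta$ be uniform in the unit ball of $R^q$, with $\zeta=0$ if $q=0$, and define
$$I(t)=E\,\frac1{t^2+\delta^2|\zeta|^2},\qquad t>0. \tag{2}$$
We call $1/I(t)$ the *effective noise variance*. Two facts follow directly from (2).

**(F1)** The function $\varepsilon\mapsto\varepsilon^2I(\sigma+\varepsilon)$ is continuous, nondecreasing and at most 1. Its value at $\varepsilon=1$ is at least $c$.

**(F2)** The integral of $(t^2+\delta^2|\zeta|^2)^{-1}$ over any fixed bounded neighborhood of $0\in R^q$ is of order $I(t)$.

By (F1), the equation
$$N\,r_N^{2+1/s}\,I(\sigma+r_N)=1 \tag{3}$$
has a unique positive root, and $r_N\le C$. We shall show that $r_N$ is the order of the minimax error.

## III. Regression After Pre-Filtering

Let $\phi_k=(y_{k-1},\dots,y_{k-p})^T$ and $\tilde z_k=z_k-\sum_i a_{k,i}z_{k-i}$. By (1),
$$y_k=a_k^T\phi_k+\mu(u_k)+\tilde z_k. \tag{4}$$
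In [1] a regression estimate is applied to $y_k-\hat a^T\phi_k$, with a single vector $\hat a$. Under (A2) this leaves the disturbance $(a_k-\hat a)^T\phi_k$, whose mean square need not be small.

Three changes are therefore made.

1. The filter is refitted at each instant from the last $p$ equations (4), with a preliminary estimate in place of $\mu$.
2. Each filtered sample is weighted by its predicted precision. Informally, the harmonic mean of the error variances then replaces their arithmetic mean, which explains (2).
3. The samples are passed through a bounded increasing function, as in robust smoothing [12]. This limits the harm done by undetected switches.

## IV. The Proposed Algorithm

### A. The Multistage Method

If $L>p+1$, we replace $L$ by $p+1$. This enlarges the class of systems and does not change $r_N$.

Let $\Lambda\ge1$ be the Lebesgue constant on $[0,1]$ of polynomial interpolation at the points $i/(m+1)$, $i=0,\dots,m$. Put
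$$\alpha=\frac{2^{-s}}{4\Lambda},\qquad \eta=\frac{\alpha}{8(m+1)^2},\qquad \sigma_0=\frac{\kappa^2}{3+3\max_{\mathcal A}\|a\|_1},\qquad h_j=2^{-j},\qquad \varepsilon_j=\frac{4l}{\alpha}h_j^s.$$

The *cells of level $j$* are the dyadic intervals $[x_0,x_0+h_j)$ partitioning $[-1,1]$, the last one being closed. The *nodes* of such a cell are $x_0+ih_j/(m+1)$, $i=0,\dots,m$. We construct functions $g_0=0,g_1,\dots,g_J$, where $g_j$ is a polynomial of degree at most $m$ on each cell of level $j$, and $g_j(0)=0$.

Round $j=0,\dots,J-1$ uses the next $R_j$ batches of $n_j$ consecutive samples, where
$$n_j=\left\lceil\frac{C_*}{h_j\varepsilon_j^2I(\sigma+\varepsilon_j)}\right\rceil,\qquad R_j=32\lceil s\rceil(J-j)+1. \tag{5}$$
Here $J\ge0$ is the largest integer with $\sum_{j<J}R_jn_j\le N$. The constants $M\ge3p$ (used below) and $C_*\ge1$ are fixed in Lemmas 1 and 2. In round $j$ write $g=g_j$, $h=h_j$, $\varepsilon=\varepsilon_j$ and $t=\sigma+\varepsilon$.

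**Step 1.** Form the Hankel matrix $H_k=[\phi_{k-1},\dots,\phi_{k-p}]$ and the vector $\lambda_k=H_k^{-1}\phi_k$. Put $\chi_k=1$ if

- $H_k$ is invertible and $\|\lambda_k\|_\infty\le1$, and
- $u_{k-i}\in U$ and $|y_{k-i}|\le1$ for $i=1,\dots,2p$.

Otherwise put $\chi_k=0$ and $\lambda_k=0$. If $\sigma>\sigma_0$, filtering is not needed, and we put $\chi_k=1$, $\lambda_k=0$ instead. In both cases put $\chi_k=0$, $\lambda_k=0$ for the first $M$ instants of every batch. Compute
$$y_k^f=y_k-\sum_{i=1}^p\lambda_{k,i}\big(y_{k-i}-g(u_{k-i})\big),\qquad \tau_k^2=t^2+\delta^2\sum_{i=L}^p\lambda_{k,i}^2. \tag{6}$$
The last sum has $q$ terms.

**Step 2.** Let $\psi_k(r)=\chi_k\tau_k^{-1}\arctan(r/\tau_k)$. For each batch and each node $x$ of level $j+1$, put $W_x=[x,x+\eta h)$ and
$$S_x(\theta)=\frac{\sum_k1\{u_k\in W_x\}\,\psi_k\big(y_k^f-g(u_k)-\theta\big)}{\sum_k1\{u_k\in W_x\}}. \tag{7}$$
The sums run over the batch, and $0/0=0$. Let $\hat\theta_x$ be the largest $\theta\in[-\varepsilon,\varepsilon]$ with $S_x(\theta)\ge S_0(0)$, or $-\varepsilon$ if there is none.

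**Step 3.** For $x\ne0$ let $\bar\theta_x$ be the median of $\hat\theta_x$ over the $R_j$ batches, and put $\bar\theta_0=0$. On each cell of level $j+1$, let $g_{j+1}$ interpolate the values $g_j(x)+\bar\theta_x$ at the nodes.

The final estimate is $\hat\mu_N=g_J$.

*Remark 2:* When the filter is active, $y_k^f=y_k-\hat a_k^T\phi_k$, where $\hat a_k$ solves $y_{k-i}=\hat a_k^T\phi_{k-i}+g(u_{k-i})$ for $i=1,\dots,p$. Thus (6) is the inverse filter of [1], fitted to the shortest sequence that determines it. Taking medians to raise the confidence is a standard device [13].

### B. Upper Bound for $N<\infty$

*Theorem 1:* Under (A1)–(A3), for every $N\ge1$,
$$\sup_{|u|\le1}E\big(\hat\mu_N(u)-\mu(u)\big)^2\le Cr_N^2 .$$

The proof needs two lemmas. Let $\mathcal F_k$ be generated by $(u_i,z_i)$, $i\le k$. Fix a batch $k_0+1,\dots,k_0+n$ of round $j$, so that $g$ is $\mathcal F_{k_0}$-measurable. Put
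$$e=\mu-g,\qquad \xi_k=y_k^f-\mu(u_k),\qquad D_k=\frac{\chi_k}{\tau_k^2+\xi_k^2}.$$
By (1) and (6), the variables $\xi_k,\chi_k,\tau_k$ are determined by $\mathcal F_{k-1}$ and $z_k$. They do not involve $u_k$.

Call $k$ *regular* if $a_k=a_{k-1}=\dots=a_{k-L+1}$. By (A2), any $L$ consecutive instants include a regular one.

*Lemma 1:* For a suitable constant $M$, every $k>k_0+M$ in the batch satisfies
$$E[\chi_k\tau_k^{-2}\mid\mathcal F_{k-M-1}]\le CI(t). \tag{8}$$
If $k$ is also regular, there is a nonrandom probability measure $\nu_k$ on $[-1,1]$, not depending on $g$, such that
$$E[D_k\mid\mathcal F_{k-M-1}]\ge cI(t)\big(1-p\,\nu_k\{|e|>\varepsilon\}\big). \tag{9}$$

*Proof:* If $\sigma>\sigma_0$, then $\tau_k=t\asymp1$ and $I(t)\asymp1$. Also $|\xi_k|\le C$ whenever $|z_k|\le\sigma$. Both claims follow, with any $\nu_k$. Assume now that $\sigma\le\sigma_0$.

*Change of variables.* Write $X_i=y_{k-i}$ for $i=1,\dots,2p$, and $X''=(X_{p+1},\dots,X_{2p})$. The equation $H_k\lambda=\phi_k$ reads
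$$X_i=\sum_{r=1}^p\lambda_rX_{i+r},\qquad i=p,p-1,\dots,1.$$
This recursion defines a polynomial map $(\lambda,X'')\mapsto X$. Where $\det H_k\ne0$, it is the inverse of $X\mapsto(H_k^{-1}\phi_k,X'')$. Differentiating with $X''$ fixed gives $T\,d(X_1,\dots,X_p)^T=H_k\,d\lambda$, where $T$ is triangular with unit diagonal. Hence
$$dX=|\det H_k|\,d\lambda\,dX''. \tag{10}$$

Given $\mathcal F_{k-2p-1}$ and the noise, $X$ is a volume-preserving affine function of $(w_{k-1},\dots,w_{k-2p})$. By (A1), $\mu$ is bi-Lipschitz on $U$, and $\mu(U)\supseteq[-\kappa^2,\kappa^2]$. The law of $w_i$ restricted to the event $u_i\in U$ therefore has a density between $f_0/l$ and $f_1/\kappa$ on $\mu(U)$.

*Proof of (8).* On the event $\chi_k=1$ the conditional density of $X$ is bounded, and so are $\lambda_k$, $X''$ and $\det H_k$. Now (10) and (F2) give (8).

*Proof of (9).* At $\lambda=0$, $X''=(\sigma_0,0,\dots,0)$, the matrix $H_k$ has $\sigma_0$ on its antidiagonal and zeros elsewhere. Let $Q$ be the image of a small fixed cube centered at this point. The cube can be chosen so that, on $Q$,
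$$|\det H_k|\ge\sigma_0^p/2,\qquad\|\lambda\|_\infty\le1,\qquad\|X\|_\infty\le2\sigma_0\le1 .$$
By (10) and (F2), $\int_Q\tau_k^{-2}dX\ge cI(t)$.

Let $\Omega$ be the event that $|u_{k-i}|\le1/M$ for $2p<i\le M$ and $|z_{k-i}|\le\sigma$ for $0\le i\le2p$. By (A2) and $|\mu(u)|\le l|u|$, we can fix $M$ so large that $\Omega$ implies $|v_{k-i}|\le\sigma_0$ for $2p<i\le3p$. The event $\Omega$ is independent of $\mathcal F_{k-M-1}$, and $P(\Omega)\ge c$.

On $\Omega$, a point $X\in Q$ corresponds to $|v_{k-i}|\le3\sigma_0$ for $1\le i\le3p$. It therefore corresponds to $|w_{k-i}|\le\kappa^2$ for $1\le i\le2p$. So the conditional law of $X$, restricted to the event $u_{k-1},\dots,u_{k-2p}\in U$, has density at least $c$ on $Q$. On this event, $X\in Q$ implies $\chi_k=1$.

By (4), (6) and $\phi_k=\sum_i\lambda_{k,i}\phi_{k-i}$,
$$\xi_k=\tilde z_k+\sum_{i=1}^p\lambda_{k,i}\big[(a_k-a_{k-i})^T\phi_{k-i}-\tilde z_{k-i}-e(u_{k-i})\big]. \tag{11}$$
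Since $k$ is regular, $a_k-a_{k-i}=0$ for $i<L$. For the other $i$ its norm is at most $p\delta$. Thus, if in addition $|e(u_{k-i})|\le\varepsilon$ for all $i\le p$, then $|\xi_k|\le C\tau_k$ and $D_k\ge c\tau_k^{-2}$.

For $i\le p$, the input $u_{k-i}$ is the preimage in $U$ of
$$w_{k-i}=(X_i-z_{k-i})-\sum_{r=1}^pa_{k-i,r}(X_{i+r}-z_{k-i-r}).$$
This is a nonrandom function of $X$ and $z_{k-1},\dots,z_{k-2p}$. Give $X$ the density proportional to $\tau_k^{-2}$ on $Q$. Independently, give the noise its law conditioned on $\Omega$. Let $\nu_k$ be the average of the resulting laws of $u_{k-1},\dots,u_{k-p}$. A union bound over $i\le p$ now yields (9). ■

*Lemma 2:* Let $C_*$ be large enough. For each batch there is a nonrandom probability measure $\nu$ with the following property. Suppose that, for a node $x$,
$$\nu\{|e|>\varepsilon\}\le\frac1{2p},\qquad|e(x)|\le\varepsilon,\qquad\sup_{W_x}|e-e(x)|\le\alpha\varepsilon,\qquad\sup_{W_0}|e|\le\alpha\varepsilon. \tag{12}$$
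Then $P\big(|\hat\theta_x-e(x)|>3\alpha\varepsilon\mid\mathcal F_{k_0}\big)\le1/4$.

*Proof:* We condition on $\mathcal F_{k_0}$ and write $I=I(t)$. In this proof $c$ and $C$ do not depend on $C_*$. By (5) and (F1), $nh\ge C_*$ and $nt^2I\ge C_*$.

Let $\Psi(r)$ be the average of $\psi_k(\xi_k+r)$ over the batch. Let $\Psi_W(r)$ be its average over the $n_W$ instants with $u_k\in W$.

*Slope of $\Psi$.* Choose regular instants $k_1<\dots<k_{n'}$ in the batch, with $k_i-k_{i-1}>M$ for $i\ge1$ and $n'\ge cn$. Let $\nu$ be the average of the $\nu_{k_i}$. By (9) and (12),
$$\sum_iE[D_{k_i}\mid\mathcal F_{k_{i-1}}]\ge cnI .$$
The difference between $\sum_iD_{k_i}$ and this sum is a martingale sum. By (8) and $D_k\le t^{-2}$, its variance is at most $CnIt^{-2}$. Chebyshev's inequality gives $\sum_kD_k\ge cnI$, except with probability $C/(nt^2I)\le1/8$.

For $|r|\le2\alpha\varepsilon\le\tau_k$ we have
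$$\psi_k'(\xi_k+r)=\frac{\chi_k}{\tau_k^2+(\xi_k+r)^2}\ge\frac{D_k}3.$$
Hence, with probability at least $7/8$,
$$\Psi'(r)\ge cI\qquad\text{for all }|r|\le2\alpha\varepsilon. \tag{13}$$

*Sampling error.* Fix $r$ and $W\in\{W_x,W_0\}$, and put $P_W=P(u_k\in W)\ge ch$. Then
$$n_W\big(\Psi_W(r)-\Psi(r)\big)=\sum_k\big(1\{u_k\in W\}-P_W\big)\psi_k(\xi_k+r)-(n_W-nP_W)\Psi(r).$$
The first term is a martingale sum, because $\psi_k(\xi_k+r)$ does not involve $u_k$. By (8), $E\psi_k(\xi_k+r)^2\le CI$, and so $E\Psi(r)^2\le CI$. Each of the two terms thus has mean absolute value at most $C(nP_WI)^{1/2}$. Moreover $P(n_W<nP_W/2)\le4/(nP_W)$. By Markov's inequality, with probability at least $31/32$,
$$|\Psi_W(r)-\Psi(r)|\le C\sqrt{I/(nh)}\le C\varepsilon I/\sqrt{C_*}. \tag{14}$$

*Comparison.* Apply (14) to the four pairs $(W_x,\pm2\alpha\varepsilon)$ and $(W_0,\pm\alpha\varepsilon)$, and use (13). For large $C_*$, with probability at least $3/4$,
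$$\Psi_{W_x}(2\alpha\varepsilon)>\Psi_{W_0}(\alpha\varepsilon),\qquad\Psi_{W_x}(-2\alpha\varepsilon)<\Psi_{W_0}(-\alpha\varepsilon).$$
Since $y_k^f-g(u_k)=\xi_k+e(u_k)$ and $\psi_k$ is nondecreasing, (12) then gives
$$S_x\big(e(x)-3\alpha\varepsilon\big)>S_0(0)>S_x\big(e(x)+3\alpha\varepsilon\big).$$
The function $S_x$ is continuous and nonincreasing, and $e(x)\in[-\varepsilon,\varepsilon]$. The claim follows. ■

*Proof of Theorem 1:* Call a cell of level $j$ *good* if $|\mu-g_j|\le\varepsilon_j$ on it. Both cells of level 0 are good.

*One round.* Take a good cell of level $j$, and let $T$ be the Taylor polynomial of $\mu$ of degree $m$ at its left end. On this cell $|\mu-T|\le lh_j^s=\alpha\varepsilon_j/4$, and so $|T-g_j|\le2\varepsilon_j$. Markov's inequality for polynomials gives $|(T-g_j)'|\le4m^2\varepsilon_j/h_j$. The window $W_x$ of each level-$(j+1)$ node in the cell lies inside the cell. On it, $\mu-g_j$ oscillates by at most $(\alpha/2+4m^2\eta)\varepsilon_j\le\alpha\varepsilon_j$.

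Suppose that $|\bar\theta_x-e(x)|\le3\alpha\varepsilon_j$ at all nodes of one half of the cell. On that half,
$$|g_{j+1}-\mu|\le\Lambda(3\alpha+\alpha/4)\varepsilon_j+\alpha\varepsilon_j/4\le4\Lambda\alpha\varepsilon_j=\varepsilon_{j+1},$$
so it is good.

Let $G_j$ be the event that the level-$j$ cell containing 0 is good and that the first condition in (12) holds for all $R_j$ batches of round $j$. This event is determined before the round starts. On $G_j$, all of (12) holds at every level-$(j+1)$ node in a good cell.

By Lemma 2 and the Azuma–Hoeffding inequality, the median at such a node errs by more than $3\alpha\varepsilon_j$ with conditional probability at most $e^{-R_j/8}$. So, on $G_j$, a given half of a good cell fails to be good with conditional probability at most $(m+1)e^{-R_j/8}$.

*All rounds.* Let $B_j(u)$ be the event that the level-$j$ cell containing $u$ is not good, and put $G_{<j}=G_0\cap\dots\cap G_{j-1}$. Considering the first level at which the cell of $u$ is not good, we get
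$$P\big(B_j(u)\cap G_{<j}\big)\le(m+1)\sum_{i<j}e^{-R_i/8}\le Ce^{-4s(J-j)}. \tag{15}$$
Integrate (15) against each of the nonrandom measures $\nu$ of round $j$, and apply Markov's inequality. Together with (15) at $u=0$, this gives
$$P(G_{<j}\setminus G_j)\le C(1+2pR_j)e^{-4s(J-j)}.$$
Summing over the earlier rounds, we obtain $P(B_j(u))\le Ce^{-3s(J-j)}$ for all $j\le J$.

Let $j^*$ be the last level at which the cell of $u$ is good. Since $|g_{i+1}-g_i|\le\Lambda\varepsilon_i$ always holds, $|\hat\mu_N(u)-\mu(u)|\le C\varepsilon_{j^*}$. For $j<J$, the event $j^*=j$ implies $B_{j+1}(u)$. Therefore
$$E\big(\hat\mu_N(u)-\mu(u)\big)^2\le C\varepsilon_J^2\sum_{j\le J}(4e^{-3})^{s(J-j)}\le C\varepsilon_J^2 .$$

*Number of samples.* By (F1), $n_j\le C2^{j-J}/\big(\varepsilon_J^{2+1/s}I(\sigma+\varepsilon_J)\big)$ for $j\le J$. A schedule with $J+1$ rounds needs more than $N$ samples, so
$$N\varepsilon_J^{2+1/s}I(\sigma+\varepsilon_J)\le C.$$
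If $\varepsilon_J\ge r_N$, the left side is at least $(\varepsilon_J/r_N)^{1/s}$, by (3) and (F1). Hence $\varepsilon_J\le Cr_N$. ■

### C. Lower Bound for $N<\infty$

*Theorem 2:* Let the input be uniform on $[-1,1]$, and let the noise be $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$. For every $N\ge1$ and every estimate $\tilde\mu$, there are $\mu$ and $\{a_k\}$ satisfying (A1) and (A2) such that
$$E\int_{-1}^1\big(\tilde\mu(u)-\mu(u)\big)^2du\ge c\,r_N^2 .$$
This remains true if it is known that switches occur only at $L+1,2L+1,\dots$

The proof follows Assouad's method [14], with an integration by parts in the prior, as in the van Trees inequality [15]. The main difficulty is that the regressors themselves depend on the unknown coefficients. It is resolved by the trace identity (19).

We may assume that $L\le p$. Indeed, for $L>p$ the class contains the time-invariant systems, and $r_N$ is the same as for $L=1$, $\delta=0$. Throughout this subsection $t=\sigma+r_N$.

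*The characteristics.* Let $K\ge1$ be a constant to be chosen. Put $n=\lceil Kr_N^{-1/s}\rceil$ and $h=1/n$, so that $h^s\le r_N$. Fix a smooth nonzero function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$. For $\theta\in[0,1]^n$ define
$$\mu_\theta(u)=\frac{\kappa+l}2u+\sum_{i=1}^n\theta_i\varphi_i(u),\qquad\varphi_i(u)=h^s\varphi(u/h-i+1).$$
After $\varphi$ is multiplied by a small constant independent of $K$, every $\mu_\theta$ satisfies (A1), and $\mu_\theta'\ge\kappa$ on $[-1,1]$.

*The dynamics.* Divide time into blocks $b=1,\dots,\lceil N/L\rceil$ of length $L$. The last block is completed with extra observations, which can only help the estimate. On block $b$ put $a_k=a^\circ+\delta\beta_b$, where $a^\circ$ is an interior point of $\mathcal A$.

The $\beta_b$ are i.i.d. and independent of the input and noise. Their density $\pi$ is the square of a smooth function supported in a small fixed ball around 0. Then (A2) holds for every realization, and $E|\nabla\log\pi(\beta_b)|^2\le C$. Let $P_\theta$ be the law of the data, averaged over the $\beta_b$.

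Let $\Phi_b$ be the $L\times p$ matrix with rows $(v_{k-1},\dots,v_{k-p})$, for $k$ in block $b$. Put
$$\omega_b=\delta\big[\operatorname{tr}(\Phi_b\Phi_b^T)^{-1}\big]^{-1/2},$$
with $\omega_b=0$ if the rank of $\Phi_b$ is below $L$. If $s_{\min}$ is the $L$th singular value of $\Phi_b$, then $\delta s_{\min}/\sqrt L\le\omega_b\le\delta s_{\min}$.

As a function of $v$, $\omega_b$ is continuous. Where positive it is smooth, with gradient bounded by $C$. This follows by differentiation from $\|(\Phi\Phi^T)^{-2}\Phi\|_F\le[\operatorname{tr}(\Phi\Phi^T)^{-1}]^{3/2}$.

Say that block $b$ *meets* $i$ if $\varphi_i(u_k)\ne0$ for some $k$ in the block. Define
$$Z_i(\theta)=r_N^2\sum_bE_\theta\left[1\{b\text{ meets }i\}\,\frac{1+|\nabla\log\pi(\beta_b)|^2}{t^2+\omega_b^2}\right].$$
In the next two lemmas $C$ does not depend on $K$.

*Lemma 3:* For every $\theta$, $\ \frac1n\sum_iZ_i(\theta)\le C/K$.

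*Proof:* Condition on all the $\beta_b$, and let $b>p$. The matrix $\Phi_b$ is built from $p+L-1$ consecutive values $v_k$ with $k\ge1$. These values are bounded. Their joint density is also bounded, since each $w_k$ has density at most $1/(2\kappa)$.

For a unit vector $\lambda\in R^L$, the linear map from these values to $\Phi_b^T\lambda\in R^p$ is onto, because its adjoint is multiplication by a nonzero polynomial. By compactness, its $p$ singular values are at least $c$, uniformly in $\lambda$. Hence $P(|\Phi_b^T\lambda|\le x)\le Cx^p$.

For $x\le1$, take an $x$-net of the unit sphere with at most $Cx^{1-L}$ points. If $s_{\min}\le x$, then $|\Phi_b^T\lambda|\le Cx$ at some point of the net. Thus
$$P(s_{\min}\le x)\le Cx^{p+1-L}=Cx^q. \tag{16}$$
So $s_{\min}$ stochastically dominates $c|\zeta|$, and the conditional mean of $(t^2+\omega_b^2)^{-1}$ is at most $CI(t)$.

For the first $p$ blocks we use the bound $t^{-2}\le CNI(t)$. It holds because $Nt^2I(t)\ge r_N^{-1/s}\ge c$, by (3). Each block meets at most $L$ indices. Consequently
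$$\sum_iZ_i(\theta)\le Cr_N^2NI(t)=Cr_N^{-1/s}\le Cn/K.\qquad■$$

*Lemma 4:* If $\theta$ and $\theta'$ differ only in coordinate $i$, their total variation distance satisfies
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C\Big(Z_i(\theta)+Z_i(\theta')+\int_0^1Z_i(\theta)^{1/2}d\theta_i\Big). \tag{17}$$

*Proof:* It suffices to bound the change in $E_\theta F(u,y)$ for smooth, compactly supported $F$ with $|F|\le1$. Fix the inputs, and put $\bar F(v)=E_zF(u,v+z)$. This function is smooth and bounded by 1. If $\sigma>0$, differentiating the Gaussian density gives $|\nabla\bar F|\le1/\sigma$.

Write (1) as $Av=w$, where $A$ is lower triangular with unit diagonal. By (A2), $\|A^{-1}\|\le C$. Let $d=(\varphi_i(u_k))_k$, with blocks $d_b$. Then $|d_b|\le\sqrt L\,r_N$, and $d_b=0$ unless $b$ meets $i$. We have $\partial v/\partial\theta_i=A^{-1}d$. The derivative of $v$ with respect to $\beta_b$, in a direction $V$, is $A^{-1}$ applied to the vector equal to $\delta\Phi_bV$ on block $b$ and zero elsewhere.

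*Hiding the perturbation in the dynamics.* Fix a smooth function $\Gamma$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put
$$\Gamma_b=\Gamma(\omega_b/t),\qquad V_b=\Gamma_b\,\delta^{-1}\Phi_b^T(\Phi_b\Phi_b^T)^{-1}d_b,$$
with $V_b=0$ where $\Gamma_b=0$. Both are smooth functions of $v$, and
$$\delta\Phi_bV_b=\Gamma_bd_b,\qquad|V_b|\le C|d_b|(t^2+\omega_b^2)^{-1/2}. \tag{18}$$
Thus
$$\frac{\partial v}{\partial\theta_i}=\sum_b(V_b\cdot\nabla_{\beta_b})v+\Delta,\qquad \Delta=A^{-1}\big((1-\Gamma_b)d_b\big)_b .$$

*Divergence of $V_b$.* Fix $\beta_1,\dots,\beta_{b-1}$. Then $V_b$ depends on $\beta_b$ only through the block $v^b\in R^L$ of $v$. Let $B=\partial V_b/\partial v^b$, and let $A_b$ be the corresponding diagonal block of $A$. Since $\partial v^b/\partial\beta_b=\delta A_b^{-1}\Phi_b$,
$$\operatorname{div}_{\beta_b}V_b=\operatorname{tr}(A_b^{-1}\,\delta\Phi_bB).$$
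Differentiating the identity in (18) with respect to $v^b$ gives $\delta\Phi_bB+T=d_b(\nabla_{v^b}\Gamma_b)^T$, where $T$ comes from the derivative of $\Phi_b$. Each row of $\Phi_b$ contains only earlier values of $v$, so $T$ is strictly lower triangular. Hence $\operatorname{tr}(A_b^{-1}T)=0$, and
$$\operatorname{div}_{\beta_b}V_b=(\nabla_{v^b}\Gamma_b)^TA_b^{-1}d_b . \tag{19}$$
The gradient of $\Gamma_b$ is at most $C/t$ and vanishes for $\omega_b>2t$. So the divergence obeys the same bound as $|V_b|$ in (18).

*Integration by parts.* Put $Y_b=\operatorname{div}_{\beta_b}V_b+V_b\cdot\nabla\log\pi(\beta_b)$. For every smooth function $G(v)$,
$$\frac{\partial}{\partial\theta_i}E_\beta G=E_\beta[\nabla G\cdot\Delta]-E_\beta\Big[G\sum_bY_b\Big]. \tag{20}$$
The variable $Y_b$ depends only on $\beta_1,\dots,\beta_b$, and its mean over $\beta_b$ is $\int\operatorname{div}(\pi V_b)=0$. The $Y_b$ are therefore orthogonal. Averaging also over the inputs, we obtain from (18) and (19)
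$$E_\theta\Big|\sum_bY_b\Big|\le CZ_i(\theta)^{1/2}. \tag{21}$$

*Case $\sigma\ge r_N$.* Take $G=\bar F$. Since $t\le2\sigma$,
$$|\nabla G\cdot\Delta|^2\le Ct^{-2}\sum_b|d_b|^2\,1\{\omega_b\le2t\},$$
and the mean of the right side is at most $CZ_i(\theta)$. Integrating (20) over $\theta_i$ and the inputs, and using (21), gives (17).

*Case $\sigma<r_N$.* Take
$$G=\bar F\prod_{b\text{ meets }i}\Gamma\big(\omega_b/(3t)\big).$$
If $\Delta\ne0$, some block meeting $i$ has $\omega_b<2t$, and then $G$ vanishes in a neighborhood of $v$. Thus $\nabla G\cdot\Delta=0$ everywhere. By (20) and (21), the change in $E_\theta G$ is bounded by the integral term in (17). Finally, since $t\le2r_N$,
$$E_\theta|\bar F-G|\le\sum_bP(b\text{ meets }i,\ \omega_b\le6t)\le CZ_i(\theta).$$
The same holds at $\theta'$, and (17) follows. ■

*Proof of Theorem 2:* We may assume that $\tilde\mu$ is square integrable. Put $\tilde\theta_i=\langle\tilde\mu-\mu_0,\varphi_i\rangle/\|\varphi_i\|_2^2$. Bessel's inequality gives
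$$\|\tilde\mu-\mu_\theta\|_2^2\ge ch^{2s+1}\sum_i(\tilde\theta_i-\theta_i)^2 .$$

For $\theta_i\le1/2$, let $\theta'$ be obtained from $\theta$ by adding $1/2$ to coordinate $i$. Since $(x-\theta_i)^2+(x-\theta_i')^2\ge1/8$ for all $x$,
$$E_\theta(\tilde\theta_i-\theta_i)^2+E_{\theta'}(\tilde\theta_i-\theta_i')^2\ge\tfrac18\big(1-\mathrm{TV}(P_\theta,P_{\theta'})\big).$$
Integrate over these $\theta$ and average over $i$. Lemmas 3 and 4 and Jensen's inequality yield
$$\frac1n\sum_i\int_{[0,1]^n}E_\theta(\tilde\theta_i-\theta_i)^2d\theta\ge\frac1{16}-\frac C{\sqrt K}.$$
Fix $K$ so that the right side is at least $1/32$. The risk, averaged over $\theta$ and the $\beta_b$, is then at least $ch^{2s}$. Since $r_N\le C$, we have $h^s\ge cr_N$. Some realization of $\theta$ and the $\beta_b$ has at least the average risk. ■

### D. Limit Properties

Theorems 1 and 2 show that the minimax root mean square error is of order $r_N$, both at the worst point and in the integrated sense.

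*Corollary 1:* Under (A1)–(A3) the following hold.

(i) If $L\ge p+1$, then for all $N$, $\sigma$ and $\delta$,
$$r_N\asymp N^{-s}+(\sigma^2/N)^{s/(2s+1)}.$$

(ii) If $L=p$, then for all $N$, $\sigma$ and $\delta$,
$$r_N\asymp N^{-s}+(\delta/N)^{s/(s+1)}+\big(\sigma(\sigma+\delta)/N\big)^{s/(2s+1)}.$$

(iii) If $r_N\le\sigma$, then $r_N\asymp(NI(\sigma))^{-s/(2s+1)}$, with $1/I$ as in Table I.

(iv) If $\sigma=0$ and $\delta>0$ is fixed, the order of $r_N$ as $N\to\infty$ is given in the last column of Table I.

**TABLE I.** The four regimes, for $\delta>0$

| Segment length | Order of $1/I(t)$ | Noise-free rate |
|---|---|---|
| $L\ge p+1$ | $t^2$ | $N^{-s}$ |
| $L=p$ | $t(t+\delta)$ | $N^{-s/(s+1)}$ |
| $L=p-1$ | $\delta^2/\log(1+\delta^2/t^2)$ | $(N\log N)^{-s/(2s+1)}$ |
| $L\le p-2$ | $t^2+\delta^2$ | $N^{-s/(2s+1)}$ |

*Proof:* If $q=0$ or $\delta=0$, then $I(t)=t^{-2}$. Otherwise $I(t)=q\int_0^1x^{q-1}(t^2+\delta^2x^2)^{-1}dx$. This equals $\arctan(\delta/t)/(t\delta)$ for $q=1$ and $\delta^{-2}\log(1+\delta^2/t^2)$ for $q=2$. For $q\ge3$ it is of order $\min(t^{-2},\delta^{-2})$. Substitution into (3) gives all the claims. ■

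*Remark 3:* For $\delta=0$, the proof of Theorem 2 uses a single known linear block. So the rate in (i) cannot be improved even by exact knowledge of a time-invariant dynamics. Yet it is attained with about $Np/(p+1)$ unknown coefficients.

*Remark 4:* If the coefficients may change at every instant, the regime is set by the order alone. For a first-order block, $s=2$ and noise-free data, the rate is $N^{-2/3}$ instead of the classical $N^{-2/5}$. For a second-order block only a logarithm is gained. From the third order on, the classical rate is optimal.

## V. Numerical Example

Take $p=3$, $\mathcal A=\{a:\|a\|_1\le0.8\}$ and $\delta=1$. Table II lists the effective variance $1/I(\sigma)$. The entries are evaluated from (2), not simulated, and they describe the minimax error only up to the constants in Theorems 1 and 2.

**TABLE II.** Effective noise variance for $p=3$

| $\sigma$ | $L\ge4$ | $L=3$ | $L=2$ | $L=1$ |
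|---|---|---|---|---|
| $10^{-1}$ | $10^{-2}$ | $6.8\cdot10^{-2}$ | 0.217 | 0.391 |
| $10^{-2}$ | $10^{-4}$ | $6.4\cdot10^{-3}$ | 0.109 | 0.339 |
| $10^{-3}$ | $10^{-6}$ | $6.4\cdot10^{-4}$ | 0.072 | 0.334 |

Reducing the noise ten times lowers the effective variance a hundred times for $L\ge4$, and about ten times for $L=3$. It helps little for $L=2$ and hardly at all for $L=1$.

## VI. Conclusions

Inverse pre-filtering does not need a consistently estimated linear block. Under (A1)–(A3), segments of $p+1$ samples with unknown boundaries suffice to recover the nonlinearity with the same order of accuracy as for known dynamics. For shorter segments the loss is determined exactly, in order, by the number $q=p+1-L$ of missing samples. At a fixed positive noise level the regimes differ in their dependence on $\sigma$, and without noise they differ in the rate of convergence.

The constants obtained here are large and have not been optimized. Adaptation to unknown $s,\sigma,\delta,L$ is not treated, nor are time-varying gains and zeros or designed inputs.
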